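# A Minimax Covariate-Balancing Estimator for Causal Survival Effects with Time-Varying Covariates and Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a counterfactual survival probability can be estimated when censoring depends on time-varying covariates and only the outcome is modelled. We assume sequential ignorability, an inverse propensity score with bounded mean, and outcome regressions in a ball of a reproducing kernel Hilbert space with bounded kernel. Censoring is otherwise arbitrary, except that every covariate path is followed to the end with probability at least a known $\eta\in(0,1)$. In the worst case over horizons and kernels, the minimax mean absolute error has order $n^{-1/2}$ if $\eta>1/2$, order $(\log n/n)^{1/2}$ if $\eta=1/2$, and order $n^{-\eta}$ if $\eta<1/2$. A new online balancing estimator attains these rates with constants free of the horizon and the dimension. The lower bound already holds for a linear regression on two covariates over $\log^2 n$ periods. For $1/2<\eta<1$ and long horizons, we also show that no estimator attains the nonparametric efficiency bound uniformly over that linear model.

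## 1 Introduction and Related Work

In a long follow-up study, patients drop out for reasons recorded in their evolving covariates, and the same covariates predict survival. The classical correction weights each remaining patient by the inverse of the probability of remaining (Robins and Rotnitzky, 1992). The classical overlap condition asks that this probability be at least some $\eta>0$ along every covariate path. If the treatment and censoring probabilities are known, weighting then has error $O(n^{-1/2})$ for every $\eta$, however many periods there are.

These probabilities are seldom known. Doubly robust methods estimate them alongside the outcome regressions (Bang and Robins, 2005; Luedtke et al., 2017; Westling et al., 2021). Covariate balancing instead chooses weights directly from a model for the outcome (Zubizarreta, 2015; Hirshberg and Wager, 2021). Pham et al. (2023) brought this idea to survival curves. They balance a kernel model for the hazard in each period and obtain asymptotic efficiency without modelling treatment or censoring. Their covariates are measured at baseline and their time grid is fixed. This leaves a basic question: can an outcome model replace a censoring model when covariates change and there are many periods?

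We show that the answer depends on the numerical value of $\eta$. Assume sequential ignorability, a bounded mean for the inverse propensity score, and outcome regressions in a ball of a reproducing kernel Hilbert space (RKHS) with bounded kernel. In the worst case over horizons and kernels, the minimax mean absolute error has order

$$
r_n(\eta)=\begin{cases} n^{-1/2}, & \eta>1/2,\\ (\log n/n)^{1/2}, & \eta=1/2,\\ n^{-\eta}, & \eta<1/2.\end{cases}\tag{1}
$$

In particular, a correct parametric outcome model and bounded inverse probability weights do not suffice for root-$n$ estimation over long horizons. The lower bound holds even when the outcome regression is known to be one of two given functions. It applies to every estimator, including sequential regression and doubly robust methods.

The estimator attaining (1) passes the weight of each censored subject to subjects still at risk. This goes back to the redistribution-to-the-right algorithm of Efron (1967), which Malani (1995) extended to disease markers. We choose the recipients by a convex balancing program in which weights may only increase, with a penalty adapted to $\eta$. The potential argument is in the style of Blackwell (1956). Choosing a penalty by solving a differential equation is a device from online allocation (Devanur and Jain, 2012).

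Longitudinal balancing and debiasing weights have been developed by Kallus and Santacatterina (2021), Viviano and Bradic (2021) and Chernozhukov et al. (2022), with the number of periods treated as fixed. The closest lower bounds come from offline reinforcement learning. Wang, Foster and Kakade (2021) showed that errors can grow geometrically with the horizon under a correct linear model. Foster et al. (2022) and Jia et al. (2024) showed that a correct value model and good coverage of states are not enough, the latter even with whole trajectories as data. Their coverage conditions concern features or marginal distributions, and allow cumulative inverse probability weights that are exponential in the horizon. Our cumulative censoring weights are at most $1/\eta$. We borrow from that work, and from Robins and Ritov (1997), the idea of hiding information in a covariate with many values. To our knowledge, the rate (1) for this problem and the estimator attaining it are new.

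Section 2 sets up the problem. Section 3 presents the estimator and the main results. Section 4 describes the example behind the lower bounds. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Counterfactual survival with time-varying covariates

**Discrete time.** Follow-up consists of periods $u=0,\dots,K$. We consider the treatment $a=1$. Let $H_u$ be a subject's history under that treatment, consisting of the covariates and the event status through time $u$. Covariates may take values in any standard Borel space. The outcome $Y=\mathbf 1\{T(1)>K+1\}$ is a function of $H_{K+1}$.

**Data structure.** We observe $H_0$ and a treatment indicator $A$. If $A=1$, we also observe a censoring time $C\in\{0,\dots,K,\infty\}$ and the history $H_{\min(C,K+1)}$. A subject whose event is observed counts as completely followed, so that $C=\infty$. Departure from a sustained treatment strategy can be coded as censoring. The sample consists of $n$ independent copies.

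### 2.2 Causal parameter of interest and identification

The target is the counterfactual survival probability $\psi=\mathbb E[Y]$. Treatment effects are contrasts of two such parameters. For constants $\kappa\ge1$ and $\eta\in(0,1)$, we assume:

- **(A1) Sequential ignorability.** $P(A=1\mid H_{K+1})=\pi(H_0)$, and $P(C=u\mid C\ge u,A=1,H_{K+1})=p_u(H_u)$ for each $u$.
- **(A2) Treatment overlap.** $\mathbb E[1/\pi(H_0)]\le\kappa$.
- **(A3) Censoring overlap.** $G_K\ge\eta$ almost surely, where $G_u=\prod_{v\le u}\{1-p_v(H_v)\}$.

The functions $\pi$ and $p_u$ are unknown and otherwise arbitrary. These assumptions give
$$
\psi=\mathbb E\left[\frac{A\,\mathbf 1\{C=\infty\}\,Y}{\pi\, G_K}\right].
$$
If $\pi$ and $p_u$ were known, the corresponding sample average would have mean absolute error at most $\sqrt{\kappa/(\eta n)}$.

### 2.3 The outcome model

Define the outcome regressions $Q_u=\mathbb E[Y\mid H_u]$, with $Q_{K+1}=Y$. Let $\phi_u(H_u)$ be known features in a separable Hilbert space, with $\|\phi_u\|\le1$.

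- **(A4) Kernel model.** There is an unknown $\theta$ with $\|\theta\|\le B$ such that $Q_u=\langle\theta,\phi_u(H_u)\rangle$ for $u=0,\dots,K$.

This covers a joint kernel on time and history. It also covers a separate RKHS for each period, by placing the features in orthogonal subspaces. In that case the constraint reads $\sum_u\|Q_u\|^2\le B^2$, analogous to the norm used by Pham et al. (2023).

When everyone is treated, the efficient influence function of the nonparametric model is
$$
Q_0-\psi+\sum_{u=0}^K\frac{\mathbf 1\{C>u\}}{G_u}(Q_{u+1}-Q_u)
$$
(Robins and Rotnitzky, 1992). Its terms are orthogonal, so its variance is at most $\operatorname{Var}(Y)/\eta\le 1/(4\eta)$.

### 2.4 Weighting and balance

Write $Q_{iu}$ and $\phi_{iu}$ for the values of subject $i$. For any weights $\gamma_{iu}$ with $\gamma_{i,-1}=1$, telescoping and (A4) give

$$
\sum_i\gamma_{iK}Y_i=\sum_iQ_{i0}+\sum_{u,i}\gamma_{iu}(Q_{i,u+1}-Q_{iu})-\Big\langle\theta,\ \sum_{u,i}(\gamma_{i,u-1}-\gamma_{iu})\phi_{iu}\Big\rangle.\tag{2}
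$$

The last term is the imbalance. The middle term is a martingale if the weights in period $u$ use no later information. We must therefore keep both the imbalance and the weights small without knowing who will be censored next.

## 3 Approach

### 3.1 Estimating the weights

**The penalty.** Set
$$
\beta=\frac{\eta}{1-\eta},\qquad M=\begin{cases}n^{1-\eta},&\eta<1/2,\\ n,&\eta\ge1/2,\end{cases}\qquad V(x)=1+\int_1^x s^{-\beta}\,ds .
$$
Weights will lie in $[1,M]$ and incur the strictly convex penalty

$$
\Psi(w)=w^2\Big\{1+\frac2\beta V(M/w)\Big\}.\tag{3}
$$

For $\eta>1/2$, the function $V$ is bounded and $\Psi$ is comparable to the usual squared penalty. For $\eta<1/2$ and $w\ll M$, it is approximately a multiple of $w^{1/(1-\eta)}$.

**Rebalancing.** The algorithm maintains a risk set $R$, a weight $w_i$ for each treated subject, and an imbalance vector $D$. To *rebalance in period $u$*, solve

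$$
\min_{w_i\le w_i'\le M,\ i\in R}\ \ \frac12\Big\|D-\sum_{i\in R}(w_i'-w_i)\phi_{iu}\Big\|^2+\sum_{i\in R}\Psi(w_i').\tag{4}
$$

Then replace each $w_i$ by $w_i'$, and replace $D$ by the vector inside the norm.

**The estimator.**

1. Start with $R=\{i:A_i=1\}$, $w_i=1$ for $i\in R$, and $D=\sum_{i:A_i=0}\phi_{i0}$.
2. For $u=0,\dots,K$, first rebalance. Then go through $j=1,\dots,n$ in order. Whenever $j\in R$ and $C_j=u$:
   - Remove $j$ from $R$ and freeze $w_j$.
   - If $w_j<M$, add $w_j\phi_{ju}$ to $D$. If $w_j=M$, leave $D$ unchanged and call $j$ *discarded*.
   - Rebalance.
3. Return $\hat\psi=n^{-1}\sum_{i\in R}w_iY_i$.

This requires at most $n+K+1$ box-constrained convex programs, and uses the features only through their inner products. The tuning depends only on $n$ and $\eta$.

Two details matter. Weights never decrease, and a subject remains eligible to receive weight until its own turn to be removed. Together they ensure that being censored can never increase a subject's weight.

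### 3.2 The minimax rate

**Theorem 3.1.** Suppose (A1)–(A4) hold and $n\ge2$. Write $V_n=V(M)$. For every horizon $K$ and every feature map,

$$
\mathbb E|\hat\psi-\psi|\le(B+1)\,\kappa\sqrt{\frac{6V_n}{\eta n}}+\frac{3\kappa^2V_n}{2M}\le C_\eta\,\kappa^2(B+1)\,r_n(\eta),
$$

where $C_\eta$ depends only on $\eta$.

For the lower bounds, consider a small instance of the model. The covariates are a baseline variable $U\in[0,1]$ and a time-varying marker $Z_u$ in the unit disc of $\mathbb R^2$. Let $\mathcal L_K$ be the set of laws satisfying (A1)–(A4) with $\phi_u=Z_u$, $B=\sqrt2$ and $\kappa=1$. Thus everyone is treated and the outcome regression is linear in two covariates. Define
$$
\mathcal R(n,K)=\inf_{\tilde\psi}\sup_{P\in\mathcal L_K}\mathbb E_P|\tilde\psi-\psi(P)|,
$$
where the infimum is over all estimators.

**Theorem 3.2.** Let $\eta\in(0,1)$.

(i) For all $n\ge1$, $K\ge0$ and $h>0$,
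$$
\mathcal R(n,K)\ge\frac1{32}(1+h)^{-K}\min\big\{1,\ (1+h/\eta)^{K/2}n^{-1/2}\big\}.
$$

(ii) There is $c_\eta>0$ such that $\mathcal R(n,K)\ge c_\eta\, r_n(\eta)$ whenever $n\ge3$ and $K\ge\log^2n$.

Both bounds remain true if $\theta$ is known to equal $(1,0)$ or $(1,1)$.

Theorems 3.1 and 3.2 together establish (1). Part (i) also shows how quickly the difficulty appears when $\eta<1/2$. Taking $h=1-2\eta$ gives, for fixed $K$ and large $n$,
$$
\mathcal R(n,K)\ge\frac{\{4\eta(1-\eta)\}^{-K/2}}{32\sqrt n}.
$$
So the constant in any uniform root-$n$ bound grows exponentially with the horizon. Another choice of $h$, given in Appendix B, yields

$$
\mathcal R(n,K)\ge\tfrac1{32}\,n^{-\eta(1+K^{-1}\log n)}\qquad\text{for }n\ge2,\ K\ge\log n.\tag{5}
$$

A horizon of order $\log n$ is therefore enough to lose a power of $n$.

### 3.3 Efficiency and extensions

Above the threshold, the root-$n$ rate survives but uniform efficiency does not.

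**Theorem 3.3.** If $1/2<\eta<1$, then
$$
\liminf_{K\to\infty}\ \liminf_{n\to\infty}\ \inf_{\tilde\psi}\sup_{P\in\mathcal L_K}n\,\mathbb E_P\{\tilde\psi-\psi(P)\}^2\ \ge\ \frac{\eta}{4(2\eta-1)}\ >\ \frac1{4\eta}.
$$

By Section 2.3, the last expression bounds the nonparametric efficiency bound at every law in $\mathcal L_K$. The least favorable laws change with $n$, so there is no conflict with efficiency at a fixed law.

The next result shows that heavy censoring is compatible with root-$n$ rates if it is spread over calendar time.

**Proposition 3.4.** Let $\eta>1/2$. Replace (A3) by the condition that $\{0,\dots,K\}$ splits into $m$ nonrandom intervals, on each of which $\prod_u\{1-p_u(H_u)\}\ge\eta$ almost surely. Then the same estimator, without knowledge of the intervals, satisfies
$$
\mathbb E|\hat\psi-\psi|\le C_\eta^{\,m}\,\kappa^2(B+1)\,n^{-1/2}.
$$

For example, if $p_u\le\Lambda/(K+1)$ and $K+1\ge3\Lambda$, we may take $\eta=2/3$ and $m\le\lceil6\Lambda\rceil$.

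**Remark 3.5.** The method also applies to dictionaries. Suppose that $\phi_u\in[-1,1]^d$ with $d\ge2$, and that (A4) holds with $\|\theta\|_1\le B$. Put $q=\max(2,\log d)$ and replace $\frac12\|\cdot\|^2$ in (4) by
$$
\Gamma(\cdot)=\frac{\|\cdot\|_q^2}{2e^2(q-1)}.
$$
Under (A1)–(A3), the error is then at most $C_\eta\kappa^2(1+B\sqrt{\log d})\,r_n(\eta)$. This covers any finite collection of candidate regressions that contains the truth.

## 4 A Least Favorable Example

In our example, each patient faces a single opportunity to drop out. Its timing is an unknown function of $U$.

**Parameters.** Fix an integer $0\le k\le K$, a number $h>0$, and numbers $0<b_0\le\dots\le b_k\le1/2$. Put
$$
\rho=\frac1{1+h/\eta},\qquad z_j=\frac{b_j}{2(1-b_j)}\in(0,\tfrac12].
$$
Let $\vartheta\in[-1,1]$. The covariate $U$ is uniform and determines a type $J=J(U)\in\{0,\dots,k\}$.

**Dynamics.** A patient is *ill*, *cured* or *dead*. Everyone starts ill, and the other two states are absorbing. Cured patients have $Y=1$. The marker is
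$$
Z_j=(1/2,z_j)\ \text{ if ill},\qquad Z_j=(1,0)\ \text{ if cured},\qquad Z_j=(0,0)\ \text{ if dead}.
$$
For a patient who is ill in period $j$, there are two cases.

- If $J=j$, the patient is censored with probability $1-\eta$. Independently of censoring, the illness resolves, ending in cure with probability $1/2+\vartheta z_j$ and in death otherwise.
- If $J>j$, the patient is not censored and stays ill with probability $(1-b_{j+1})/(1-b_j)$. Otherwise the illness resolves, ending in cure with probability $(1-\vartheta)/2$ and in death otherwise.

Let $\bar P_\vartheta$ be the law of the observed data when the type is instead drawn independently of $U$, with $P(J\ge j)=\rho^j$ for $0\le j\le k$, and is not observed. Define

$$
\mathcal E(b)=\frac1h\sum_{j<k}\rho^{j+1}\{(1+h)b_j-b_{j+1}\}^2+\eta\rho^kb_k^2.\tag{6}
$$

**Lemma 4.1.**

(a) For every measurable $J(\cdot)$, the law above belongs to $\mathcal L_K$, with $\theta=(1,\vartheta)$ and $\psi=1/2+\vartheta z_0$.

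(b) Under $\bar P_\vartheta$, the probability of censoring in each period is free of $\vartheta$. The probabilities of observing cure and death immediately after period $j$ are $e_j/2+\vartheta\delta_j$ and $e_j/2-\vartheta\delta_j$. Here $e_j>0$ and $\delta_j$ are free of $\vartheta$, and
$$
\sum_{j=0}^k\frac{4\delta_j^2}{e_j}\le\frac{\mathcal E(b)}{(1-b_k)^2}.
$$

(c) For every estimator $\tilde\psi\in[0,1]$ and $s\in\{1,2\}$,
$$
\sup_{P\in\mathcal L_K:\ \theta=(1,\vartheta)}\mathbb E_P|\tilde\psi-\psi(P)|^s\ \ge\ \mathbb E_{\bar P_\vartheta^n}\big|\tilde\psi-\tfrac12-\vartheta z_0\big|^s .
$$

To see where the exponent comes from, take $b_j=b_0(1+h)^j$. Every term in the sum in (6) vanishes. Only patients who are still ill in period $k$ then carry information about $\vartheta$, and their proportion is about $\rho^k$. With $b_k$ of constant order, the effect of $\vartheta$ on the target is about $(1+h)^{-k}$. For small $h$, this is approximately $(\rho^k)^\eta$. Choosing $\rho^k=1/n$ hides an effect of order $n^{-\eta}$.

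## 5 Conclusion

Under (A1)–(A4), an outcome model gives root-$n$ accuracy uniformly over horizons exactly when the guaranteed probability of complete follow-up exceeds one half. Below that threshold, this probability is itself the optimal exponent, and online balancing attains it. A faster rate requires further information, such as the censoring probabilities or the restriction on their timing in Proposition 3.4.

Several questions remain. Our estimator needs a valid value of $\eta$, and we have not studied adaptation to it or limiting distributions. We have not determined the sharp dependence on $B$, the exact rate for horizons much shorter than $\log^2n$, or whether the constant in Theorem 3.3 is attainable.

## References

Ball, K., Carlen, E. and Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.

Bang, H. and Robins, J. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61.

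Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Chernozhukov, V., Newey, W., Singh, R. and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887.

Devanur, N. and Jain, K. (2012). Online matching with concave returns. *STOC*.

Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp.* 4.

Foster, D., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.

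Kallus, N. and Santacatterina, M. (2021). Optimal balancing of time-dependent confounders for marginal structural models. *J. Causal Inference* 9.

Luedtke, A., Sofrygin, O., van der Laan, M. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

Malani, H. (1995). A modification of the redistribution to the right algorithm using disease markers. *Biometrika* 82.

Pham, K., Hirshberg, D., Huynh-Pham, P.-M., Santacatterina, M., Lim, S.-N. and Zabih, R. (2023). A stable and efficient covariate-balancing estimator for causal survival effects. arXiv:2310.02278.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*. Birkhäuser.

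Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing: estimating treatment effects over time. arXiv:2103.01280.

Wang, R., Foster, D. and Kakade, S. (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.

Westling, T., Luedtke, A., Gilbert, P. and Carone, M. (2021). Inference for treatment-specific survival curves using machine learning. arXiv:2106.06602.

Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *JASA* 110.

## A Proof of Theorem 3.1

Unless stated otherwise, $D$ and $w_i$ denote final values, and sums involving $w_i$ run over all treated subjects, including those with frozen weights. Let $N$ be the number of discarded subjects. Let $\gamma_{iu}$ be the weight of subject $i$ at the end of period $u$ if $i$ is then in $R$, and zero otherwise. Define
$$
c(w)=w\Psi'(w)+\frac{w^2}2,\qquad S=\sum_{u,i}\gamma_{iu}(Q_{i,u+1}-Q_{iu}).
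$$
Finally, let $\Phi_0$ be the value of the potential
$$
\Phi=\tfrac12\|D\|^2+\sum_i\Psi(w_i)
$$
immediately after the first rebalancing. We give the argument in three steps, then state and prove the lemmas it uses.

**Step 1. Error decomposition.** We claim that
$$
\sum_{u,i}(\gamma_{i,u-1}-\gamma_{iu})\phi_{iu}=D+M\sum_{j\text{ discarded}}\phi_{jC_j}.
$$
An untreated subject contributes $\phi_{i0}$ to both sides. In period $u$, each increase in the weight of subject $i$, multiplied by $\phi_{iu}$, is subtracted from $D$. For a subject who remains at risk, this accounts for its term on the left. For a subject $j$ censored in period $u$, adding back the frozen weight leaves the net contribution $\gamma_{j,u-1}\phi_{ju}$. For discarded subjects, the last sum supplies this addition. This proves the claim.

Substituting into (2) gives

$$
n(\hat\psi-\psi)=\sum_i(Q_{i0}-\psi)+S-\langle\theta,D\rangle-M\sum_{j\text{ discarded}}Q_{jC_j}.\tag{7}
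$$

**Step 2. Weights and imbalance.** Take expectations in Lemma A.2, and apply Lemma A.3 and then Lemma A.1:
$$
\begin{aligned}
\mathbb E\Big[\tfrac12\|D\|^2+\sum_i\Psi(w_i)+c(M)N\Big]
&\le\mathbb E\Phi_0+(1-\eta)\,\mathbb E\sum_ic(w_i)\\
&\le\mathbb E\Phi_0+\mathbb E\sum_i\big\{\Psi(w_i)-\tfrac12w_i^2\big\}.
\end{aligned}
$$
The penalty terms cancel. By Lemma A.4,

$$
\mathbb E\Big[\tfrac12\|D\|^2+\tfrac12\sum_iw_i^2+c(M)N\Big]\le\mathbb E\Phi_0\le\frac{3n\kappa^2V_n}{\eta}.\tag{8}
$$

**Step 3. The rate.** By (8), both $\mathbb E\|D\|^2$ and $\mathbb E\sum_iw_i^2$ are at most $6n\kappa^2V_n/\eta$. Since $c(M)\ge2M^2/\eta$, we also have $\mathbb EN\le3n\kappa^2V_n/(2M^2)$. Using (7), Lemma A.5 and $0\le Q_u\le1$, we obtain
$$
\mathbb E|\hat\psi-\psi|\le\frac1{2\sqrt n}+\Big(B+\frac12\Big)\kappa\sqrt{\frac{6V_n}{\eta n}}+\frac{3\kappa^2V_n}{2M}.
$$
This implies the first inequality of the theorem. The second follows from
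$$
V_n\le\begin{cases}\eta/(2\eta-1),&\eta>1/2,\\ 1+\log n,&\eta=1/2,\\ n^{1-2\eta}(1-\eta)/(1-2\eta),&\eta<1/2.\end{cases}\qquad\blacksquare
$$

**Lemma A.1.** On $[1,M]$, the function $\Psi$ is strictly convex and $c$ is positive and increasing. Moreover,
$$
\Psi(w)\le\frac{2V_nw^2}{\eta},\qquad c(M)\ge\frac{2M^2}\eta,\qquad(1-\eta)c(w)\le\Psi(w)-\frac{w^2}2 .
$$

**Lemma A.2.** For every data set,
$$
\tfrac12\|D\|^2+\sum_i\Psi(w_i)+c(M)N\le\Phi_0+\sum_{i:\,C_i<\infty}c(w_i).
$$

**Lemma A.3.** Under (A1) and (A3),
$$
\mathbb E\sum_{i:\,C_i<\infty}c(w_i)\le(1-\eta)\,\mathbb E\sum_ic(w_i).
$$

**Lemma A.4.** Under (A2), $\mathbb E\Phi_0\le3n\kappa^2V_n/\eta$.

**Lemma A.5.** Under (A1), $\mathbb ES^2\le\frac14\mathbb E\sum_iw_i^2$.

### A.1 Lemma proofs

*Proof of Lemma A.1.* For every $\beta>0$, including $\beta=1$,
$$
xV'(x)=x^{1-\beta}=\beta+(1-\beta)V(x).
$$
Differentiating (3) and using $(1+\beta)/\beta=1/\eta$ gives
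$$
\Psi'(w)=\frac2\eta\,w\,V(M/w),\qquad\Psi''(w)=\frac{2\beta}\eta\{V(M/w)-1\}.
$$
Both are positive on $[1,M)$. This proves the assertions about convexity and monotonicity. The bound on $c(M)$ follows from $V(1)=1$.

Comparing the formula for $\Psi'$ with (3) shows that
$$
\Psi(w)=w^2+(1-\eta)\,w\Psi'(w).
$$
Hence $(1-\eta)c(w)=\Psi(w)-(1+\eta)w^2/2$. Finally, $1+2V_n/\beta=1-2V_n+2V_n/\eta\le2V_n/\eta$, which gives the bound on $\Psi$. $\square$

*Proof of Lemma A.2.* Rebalancing cannot increase $\Phi$, because leaving the weights unchanged is feasible. After rebalancing in period $u$, any $j\in R$ with $w_j<M$ could have its weight increased further. Optimality therefore implies, for the current values,
$$
\langle D,\phi_{ju}\rangle\le\Psi'(w_j).
$$
Between any removal and the preceding rebalancing in the same period, the state does not change. Thus removing a subject with $w_j<M$ increases $\Phi$ by
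$$
w_j\langle D,\phi_{ju}\rangle+\tfrac12w_j^2\|\phi_{ju}\|^2\le c(w_j).
$$
Removing a discarded subject leaves $\Phi$ unchanged. Sum these bounds, and add $c(M)N$ to both sides. $\square$

*Proof of Lemma A.3.* Fix $i$. Condition on all the complete histories, all the treatments, and the censoring times of the other subjects, with $A_i=1$. By independence of subjects and (A1), the conditional probability of $C_i=\infty$ is $G=G_K(H_{iK})\ge\eta$.

Let $w^*$ be the final weight of subject $i$ when $C_i=\infty$. It is determined by the conditioning variables. If instead $C_i=u$, the two runs of the algorithm agree until subject $i$'s turn in period $u$. At that point its weight is frozen in one run, and can only increase in the other. So $w_i\le w^*$ in every case.

Since $c$ is positive and increasing, the conditional expectations satisfy
$$
\begin{aligned}
\mathbb E[c(w_i)\mathbf 1\{C_i<\infty\}\mid\cdot\,]&\le(1-G)\,c(w^*)\\
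&\le\frac{1-\eta}{\eta}\,G\,c(w^*)=\frac{1-\eta}\eta\,\mathbb E[c(w_i)\mathbf 1\{C_i=\infty\}\mid\cdot\,].
\end{aligned}
$$
Rearrange, take expectations, and sum over $i$. $\square$

*Proof of Lemma A.4.* Let $\pi_i=\pi(H_{i0})$. The weights $g_i=\min(1/\pi_i,M)$ are feasible in the first rebalancing. Their imbalance is $\sum_i\xi_i$, where the vectors $\xi_i=(1-A_ig_i)\phi_{i0}$ are independent and identically distributed.

The function $g\mapsto1-2\pi g+\pi g^2$ is convex and is at most $1/\pi$ at both endpoints of $[1,1/\pi]$. Therefore $\mathbb E\|\xi_i\|^2\le\mathbb E(1-A_ig_i)^2\le\kappa$. Also, since $x(1-x)\le1/4$,
$$
\|\mathbb E\xi_i\|\le\mathbb E(1-M\pi_i)_+\le\frac\kappa{4M}.
$$
As $M^2\ge n$, it follows that $\mathbb E\|\sum_i\xi_i\|^2\le n\kappa+n\kappa^2/16$.

By Lemma A.1,
$$
\mathbb E[A_i\Psi(g_i)]\le\frac{2V_n}\eta\,\mathbb E[\pi_ig_i^2]\le\frac{2\kappa V_n}\eta .
$$
Thus $\mathbb E\Phi_0\le n(\kappa/2+\kappa^2/32+2\kappa V_n/\eta)\le3n\kappa^2V_n/\eta$. $\square$

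*Proof of Lemma A.5.* Let $\mathcal F_u$ be generated by all the histories $H_{iu}$, all the treatments, and the censoring indicators through period $u$. By (A1), the probabilities of these treatments and indicators, given the complete histories, depend only on the histories through $u$. Conditional on $\mathcal F_u$, the future histories are therefore independent, and that of subject $i$ has its usual law given $H_{iu}$.

Write $\Delta_{iu}=Q_{i,u+1}-Q_{iu}$. These increments are conditionally centered and independent across subjects, while $\gamma_{iu}$ is $\mathcal F_u$-measurable. Hence
$$
\mathbb ES^2=\sum_{i,u}\mathbb E[\gamma_{iu}^2\Delta_{iu}^2].
$$

Let $\bar w_{iu}$ be the weight of subject $i$ at the end of period $u$, whether frozen or not. Set it to zero for untreated subjects, and set $\bar w_{i,-1}=0$. This sequence is adapted and nondecreasing, and it dominates $\gamma_{iu}$. Consequently,
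$$
\sum_u\gamma_{iu}^2\Delta_{iu}^2\le\sum_{v=0}^K(\bar w_{iv}^2-\bar w_{i,v-1}^2)\sum_{u\ge v}\Delta_{iu}^2 .
$$
Given $\mathcal F_v$, the inner sum has expectation $\operatorname{Var}(Y_i\mid H_{iv})\le1/4$. The remaining sum telescopes to $\bar w_{iK}^2$. $\square$

### A.2 Proofs of the extensions

*Proof of Proposition 3.4.* Let $F_l$ be the expected value of $\frac12\|D\|^2+\sum_{i\in R}\Psi(w_i)$ at the start of interval $l$. For $l=1$, evaluate it after the first rebalancing, so that $F_1=\mathbb E\Phi_0$.

Lemmas A.2 and A.3 apply to a single interval. Restrict their sums to the subjects at risk at its start, use the weights at its end, and count only censoring within it. In the proof of Lemma A.3, condition also on subject $i$ being at risk at the start.

Step 2 then bounds by $F_l$ the expectation of
$$
\tfrac12\|D\|^2+\tfrac12\sum_iw_i^2+c(M)N_l
$$
at the end of the interval, where $N_l$ counts the subjects discarded within it. Lemma A.1 now gives
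$$
F_{l+1}\le\frac{4V_n}\eta F_l\le\frac4{2\eta-1}F_l .
$$
Each subject's final weight appears in the bound for the last interval that it enters. Summing over intervals proves (8), with its right side multiplied by $m\{4/(2\eta-1)\}^{m-1}$. Steps 1 and 3 do not otherwise use (A3), so the result follows. $\square$

*Proof of Remark 3.5.* We use the standard smoothness inequality for $\ell_q$ with $q\ge2$ (Ball, Carlen and Lieb, 1994), in the form
$$
\Gamma(D+x)\le\Gamma(D)+\langle\nabla\Gamma(D),x\rangle+\frac{\|x\|_q^2}{2e^2}.
$$
Since $\|\phi_u\|_q\le d^{1/q}\le e$, Lemma A.2 holds with $\Gamma(D)$ in place of $\frac12\|D\|^2$ and with $\nabla\Gamma(D)$ in the optimality condition.

In Lemma A.4, put $\mu=\mathbb E\xi_i$. Applying the smoothness inequality one summand at a time gives $\mathbb E\Gamma(\sum_i(\xi_i-\mu))\le2n\kappa$. Also $\Gamma(n\mu)\le n\kappa^2/32$. Since $\Gamma(x+y)\le2\Gamma(x)+2\Gamma(y)$, we obtain $\mathbb E\Phi_0\le7n\kappa^2V_n/\eta$.

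The other lemmas are unchanged. In Step 3, use $|\langle\theta,D\rangle|\le B\|D\|_q\le eB\sqrt{2q\,\Gamma(D)}$. $\square$

## B Proofs of Theorems 3.2 and 3.3

We may restrict attention to estimators in $[0,1]$. We first derive the theorems from Lemma 4.1, and then prove that lemma.

**A two-point bound.** Suppose that $n\mathcal E(b)\le1/16$. By Lemma 4.1(b) and $b_k\le1/2$,
$$
\chi^2(\bar P_1\,\|\,\bar P_0)=\sum_j\frac{4\delta_j^2}{e_j}\le4\mathcal E(b)\le\frac1{4n}.
$$
The $n$-fold products have chi-square divergence at most $e^{1/4}-1<1$, and hence total variation distance at most $1/2$. Their targets differ by $z_0\ge b_0/2$. By the triangle inequality, the two mean absolute errors sum to at least $z_0/2$. Lemma 4.1(c) therefore gives

$$
n\mathcal E(b)\le\tfrac1{16}\quad\Longrightarrow\quad\mathcal R(n,K)\ge b_0/8.\tag{9}
$$

Only $\theta=(1,0)$ and $\theta=(1,1)$ have been used.

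*Proof of Theorem 3.2(i).* Take $k=K$ and
$$
b_j=\tfrac14(1+h)^{j-K}\min\{1,(n\rho^K)^{-1/2}\}.
$$
Then $\mathcal E(b)=\eta\rho^Kb_K^2\le1/(16n)$, and (9) gives the claim. $\square$

*Proof of Theorem 3.2(ii) and (5).* There are three cases.

For $\eta>1/2$, take $k=0$ and $b_0=1/(4\sqrt n)$. Then (9) gives $\mathcal R(n,K)\ge1/(32\sqrt n)$. This bound holds for every $\eta$.

For $\eta<1/2$, use part (i) with $h=\eta(n^{1/K}-1)$, so that $(1+h/\eta)^K=n$. If $K\ge\log n$, the inequality $e^x-1\le x+x^2$ on $[0,1]$ gives
$$
(1+h)^{-K}\ge e^{-Kh}\ge\exp\{-\eta\log n-\eta K^{-1}\log^2n\}.
$$
This proves (5). For $K\ge\log^2n$, it gives $\mathcal R(n,K)\ge e^{-\eta}n^{-\eta}/32$.

For $\eta=1/2$, let $L=\lfloor(\log n)/4\rfloor$. The finitely many values of $n$ with $L=0$ are covered by the first bound. Otherwise take
$$
h=\frac1L,\qquad k=L^2\le K,\qquad\varepsilon=\frac1{9\sqrt{nL^3}},\qquad b_j=\varepsilon(1+h)^j(k+L-j).
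$$
The sequence is nondecreasing because $h(k+L-j-1)\ge1$ for $j<k$. It is admissible because $b_k\le\varepsilon Le^L\le1/9$.

We have $(1+h)b_j-b_{j+1}=\varepsilon(1+h)^{j+1}$. Since $\rho=1/(1+2h)$, we also have $\rho(1+h)^2\le1+h^2$, so $\{\rho(1+h)^2\}^j\le e$ for $j\le k$. Thus
$$
\mathcal E(b)\le e\,\varepsilon^2\Big(\frac kh+\frac{L^2}2\Big)\le5\varepsilon^2L^3\le\frac1{16n}.
$$
Finally, $b_0\ge\varepsilon L^2=\frac19\sqrt{L/n}$, and (9) completes the proof. $\square$

*Proof of Theorem 3.3.* Fix $h>0$ and $k\le K$. Put
$$
g=\frac{1+h/\eta}{1+h}>1,\qquad b_j=\varepsilon g^j,\qquad\varepsilon=n^{-1/4}.
$$
This sequence is admissible for large $n$. Write $\mathcal E(b)=\varepsilon^2\mathcal E_{h,k}$, where $\mathcal E_{h,k}>0$ does not depend on $n$.

The formulas in the proof of Lemma 4.1 show that $\delta_j=O(\varepsilon)$ and that $e_j$ stays bounded away from zero. The Fisher information of $\bar P_\vartheta$ therefore satisfies, uniformly on $[-1,1]$,
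$$
I(\vartheta)=\sum_j\frac{4\delta_j^2/e_j}{1-4\vartheta^2\delta_j^2/e_j^2}\le\{1+o(1)\}\,\varepsilon^2\mathcal E_{h,k}.
$$

By the van Trees inequality with a squared-cosine prior on $[-1,1]$ (Gill and Levit, 1995), every estimator of $\vartheta$ has maximum mean squared error at least $\{n\sup_\vartheta I(\vartheta)+10\}^{-1}$. The target is $1/2+\vartheta z_0$, with $z_0\sim\varepsilon/2$, and $n\varepsilon^2\to\infty$. By Lemma 4.1(c), the inner limit in the theorem is at least $1/(4\mathcal E_{h,k})$ for every $K\ge k$.

It remains to evaluate this bound. Let $f=\rho g^2=(1+h/\eta)/(1+h)^2$. Then $f<1$ because $\eta>1/2$, and $1+h-g=(1+h)(1-f)$. Summing the geometric series in (6) gives
$$
\lim_{k\to\infty}\mathcal E_{h,k}=\frac{\rho(1+h)^2(1-f)}h=\frac{2-1/\eta+h}{1+h/\eta}.
$$
Letting $h\downarrow0$ yields the bound $\eta/\{4(2\eta-1)\}$. It exceeds $1/(4\eta)$ because $(1-\eta)^2>0$. $\square$

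### B.1 Lemma proof

*Proof of Lemma 4.1.* (a) The censoring probability is
$$
p_u=(1-\eta)\,\mathbf 1\{\text{ill in period }u,\ J(U)=u\}.
$$
It is a function of $H_u$ and is positive in at most one period. So (A1)–(A3) hold.

We next check that $\langle(1,\vartheta),Z_j\rangle$ is a martingale with respect to the histories, which include $U$. This is immediate in the absorbing states, and for an ill patient with $J=j$. For an ill patient with $J>j$, write $\alpha=(1-b_{j+1})/(1-b_j)$. Since $\frac12+z_j=1/\{2(1-b_j)\}$, we have $\alpha(\frac12+z_{j+1})=\frac12+z_j$. Hence the conditional mean of the next value is
$$
\alpha\Big(\frac12+\vartheta z_{j+1}\Big)+(1-\alpha)\frac{1-\vartheta}2=\frac12+\vartheta\Big\{\alpha\Big(\frac12+z_{j+1}\Big)-\frac12\Big\}=\frac12+\vartheta z_j .
$$
Every illness resolves by time $k+1$, after which the martingale equals $Y$. It therefore equals $Q_j$ at each time $j$. This proves (A4) and the formula for $\psi$.

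(b) Under $\bar P_\vartheta$, the variable $U$ is uniform and independent of the rest of the observation. The rest is determined by the period in which the patient is censored or the illness resolves, and by which of censoring, cure or death is observed.

Given any type $J\ge j$, the probability of still being ill in period $j$ is $\ell_j=(1-b_j)/(1-b_0)$. The probability of censoring in period $j$ is thus $(1-\eta)P(J=j)\ell_j$, which is free of $\vartheta$.

For $j<k$, we have $\eta P(J=j)=\eta(1-\rho)\rho^j=h\rho^{j+1}$. Adding the contributions of $J=j$ and $J>j$ gives
$$
\begin{aligned}
e_j&=\rho^{j+1}\{h\ell_j+(\ell_j-\ell_{j+1})\}\ \ge\ h\rho^{j+1}\frac{1-b_j}{1-b_0},\\
\delta_j&=\rho^{j+1}\Big\{h\ell_jz_j-\frac{\ell_j-\ell_{j+1}}2\Big\}=\frac{\rho^{j+1}\{(1+h)b_j-b_{j+1}\}}{2(1-b_0)}.
\end{aligned}
$$
For the last period,
$$
e_k=\eta\rho^k\,\frac{1-b_k}{1-b_0},\qquad\delta_k=\frac{\eta\rho^kb_k}{2(1-b_0)}.
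$$
Each $4\delta_j^2/e_j$ is therefore at most the corresponding term of (6) divided by $(1-b_0)(1-b_j)$. This divisor is at least $(1-b_k)^2$.

(c) Divide $[0,1]$ into $\nu$ equal intervals. Draw an independent type for each interval, with $P(J\ge j)=\rho^j$, and let $J(\cdot)$ be the resulting step function. By (a), every realization gives a law in $\mathcal L_K$ with the same $\theta$ and the same target.

If no two of $U_1,\dots,U_n$ lie in the same interval, their types are independent draws from the specified distribution. The sample, averaged over the random function $J$, can therefore be coupled to a sample from $\bar P_\vartheta^n$ so that the two differ with probability at most $n^2/\nu$. The loss is bounded by one, and the maximum risk is at least the average risk. Letting $\nu\to\infty$ proves the claim. $\square$
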